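\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\V}{\mathcal V}
\newcommand{\Ed}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\load}{\operatorname{load}}

\title{Limits of Tree Assignments in Dual Decomposition\\ for MAP Inference in Binary Pairwise MRFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual decomposition (DD) bounds the minimum energy of a Markov random field by solving subproblems on trees. Bauer, Nakajima, G\"ornitz and M\"uller showed that the optimal tree assignments can be chosen to extend the integral part of the linear programming (LP) solution, and they proposed returning the best assignment among $m$ spanning trees. We determine how good this assignment can be. We measure energy above the LP bound and take the dual solution in the relative interior of the optimal set. For Ising models without unary terms, with the trees fixed before the signs of the couplings are known, the best possible approximation ratio on the $n$-node square grid with unit weights is $\Theta(\log(2+n/\log m))$ for every $m\ge\sqrt n+2$. A constant ratio therefore needs $2^{\Omega(n)}$ trees. In the same setting, no weighted graph is worse by more than a doubly logarithmic factor when $m\ge n^4$. On graphs of large girth, all of $2^{o(n)}$ tree assignments can violate nearly half of the edges while the optimum violates a vanishing fraction. With unary terms, no choice of spanning trees gives a bounded ratio.
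\end{abstract}

\section{Introduction}
Binary pairwise Markov random fields (MRFs) are a standard model in computer vision and statistical physics. Finding an assignment of minimum energy, called maximum a posteriori (MAP) inference, is NP-hard. Dual decomposition (DD) \cite{KPT,SGJ} covers the graph with trees and uses Lagrange multipliers to push their optimal assignments towards agreement. It attains the same lower bound as the linear programming (LP) relaxation, and each tree also supplies an integral assignment.

Bauer et al.\ \cite{Bauer} studied these assignments when the relaxation is not tight. They proved that each tree has an optimal assignment extending the integral part of the LP solution, and this part is known to extend to a MAP assignment \cite{HHS}. They therefore recommend decomposing into spanning trees and keeping the tree assignment of lowest energy. They expect that additional trees improve the result, and that a small fractional part often leads to a nearly optimal energy. Their guarantee, however, covers only the integral part. We ask how far it can be improved to a guarantee on the whole assignment.

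Known lower bounds for spanning trees do not settle this. They concern the \emph{average} over a distribution of trees, whereas the heuristic takes the \emph{best} tree. For example, a single corrupted edge can make the average large, although every tree avoiding that edge is exact.

We measure energy above the LP bound and call a dual optimum \emph{regular} if it lies in the relative interior of the set of dual optima. Our main results concern the assignments at regular optima of models without unary terms, the type used in the experiment of \cite{Bauer}. The decomposition may depend on the graph and on the strengths of the couplings, but not on their signs. With $n$ nodes and $m$ subproblems we obtain the following:
\begin{itemize}
\item On the square grid with unit weights, the best ratio achievable with $m\ge\sqrt n+2$ trees is $\Theta(\log(2+n/\log m))$. Going from $\sqrt n+2$ trees to $\exp(n^{0.99})$ trees gains only a constant factor.
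\item On every weighted graph, $m\ge n^4$ suitable trees achieve this ratio up to a factor $O(\log\log(4+n/\log m))$.
\item On some graphs of bounded degree, for any $2^{o(n)}$ trees there are signs for which every tree assignment violates nearly half of the edges, while the optimum violates an $o(1)$ fraction. The same holds for planar or bounded-treewidth subproblems coupled through node multipliers.
\end{itemize}
The lower bounds are unconditional. They hold for any rule by which a subproblem turns its own couplings into an assignment.

Two small examples explain the setting. With unary terms, the ratio at regular optima is unbounded even if all spanning trees are used. At irregular optima, the stronger partial optimality statements of \cite{Bauer} fail.

\section{Notation and Background}
\subsection{MAP Inference and its LP Relaxation}
Let $G=(\V,\Ed)$ be a connected simple graph with $n\ge2$ nodes. Up to a constant, a binary pairwise energy with interaction graph $G$ has the form
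\begin{equation}\label{eq:E}
E(x)=\sum_{v\in\V}\theta_vx_v+\sum_{e=vv'\in\Ed}w_e\,[x_vx_{v'}\ne\sigma_e],\qquad x\in\{\pm1\}^{\V},
\end{equation}
with weights $w_e>0$ and signs $\sigma_e\in\{\pm1\}$. An assignment \emph{satisfies} $e=vv'$ if $x_vx_{v'}=\sigma_e$, and \emph{violates} it otherwise. We write $E^*=\min_xE(x)$. Logarithms are to base $2$, except for $\ln$.

After eliminating the edge marginals, the LP relaxation over the local polytope becomes
\begin{equation}\label{eq:LP}
\underset{y\in[-1,1]^{\V}}{\text{minimise}}\quad\sum_v\theta_vy_v+\sum_{e=vv'}\frac{w_e}{2}\,|y_v-\sigma_ey_{v'}|.
\end{equation}
If its solution $y^*$ is unique, then $y^*\in\{-1,0,1\}^{\V}$ by half-integrality \cite{HHS}. The integral part is $\I=\{v:y^*_v\ne0\}$ and the fractional part is $\F=\V\setminus\I$.

\subsection{Assignments from Dual Decomposition}
A \emph{decomposition} consists of subgraphs $H_1,\dots,H_m$ on $\V$ that cover $\Ed$, with weights $w^j_e>0$ for $e\in H_j$ that sum to $w_e$. Repetitions are allowed, and we identify subgraphs with their edge sets. As in \cite{Bauer}, multipliers are attached to nodes only. Subproblem $j$ minimises
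\[
E^j_u(x)=\sum_v(\theta_v/m+u^j_v)x_v+\sum_{e=vv'\in H_j}w^j_e\,[x_vx_{v'}\ne\sigma_e].
\]
The dual problem maximises $g(u)=\sum_j\min_xE^j_u(x)$ subject to $\sum_ju^j=0$. Its optima form a polyhedron, and almost all of them are regular. The next lemma is a routine consequence of LP duality.

\begin{lemma}\label{L:reg}
(i) A minimiser of a subproblem at a regular optimum is a minimiser at every dual optimum.

(ii) Suppose that the $H_j$ are spanning trees and that \eqref{eq:LP} has a unique solution $y^*$. At a regular optimum, the minimisers of subproblem $j$ are exactly the assignments that equal $y^*$ on $\I$ and satisfy every edge of $H_j$ with both ends in $\F$.
\end{lemma}

Theorems 2 and 3 of \cite{Bauer} assume a unique LP solution. They assert that all minimisers agree with it on $\I$, and that $\I$ is the set $\mathcal A$ of nodes on which all minimisers of all trees agree. Lemma \ref{L:reg} confirms this at regular optima. The theorems are stated for arbitrary dual optima, where they can fail.

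\begin{proposition}\label{P:irr}
For every $n\ge5$ there are a model with a unique LP solution and $|\I|=n-3$, a decomposition into two spanning trees, and a dual optimum at which $\mathcal A=\emptyset$. Each tree has a minimiser that contradicts the LP solution on at least $n-4$ nodes of $\I$.
\end{proposition}

\section{Quality of the Assignments Obtained via DD}
The propositions are proved in Section \ref{S:ex}. All other proofs are in the supplementary material.

\subsection{Case 1: Arbitrary Unary Terms}
Here neither many trees nor a small fractional part gives any guarantee, even if the trees are chosen with full knowledge of the model.

\begin{proposition}\label{P:unary}
For every $n\ge6$ and $M\ge1$ there is a binary pairwise energy on $n$ nodes with a unique LP solution, LP value $0$, $|\F|=6$ and $E^*\le3$, which has the following property. For every decomposition into spanning trees and every regular optimum, all minimisers of all trees have energy at least $M$.
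\end{proposition}

\subsection{Case 2: No Unary Terms}
From now on $\theta=0$. The LP value is then $0$, and $E(x)$ is the weight of the violated edges. Since $g$ is concave and $g(u)=g(-u)$, the point $u=0$ is a regular optimum. By Lemma \ref{L:reg}(i), all regular optima have the same minimisers. For a spanning tree $T$ these are the two opposite assignments $\pm x^T$ that satisfy all edges of $T$.

Let $\rho(G,w,m)$ be the least $\rho\ge1$ for which there are spanning trees $T_1,\dots,T_m$ covering $\Ed$ with
\[
\min_jE(x^{T_j})\le\rho\,E^*\qquad\text{for all }\sigma\in\{\pm1\}^{\Ed}.
\]
The relevant parameter turns out to be
\[
k=n/\log m\qquad(m\ge2).
\]

A \emph{decoder} on a subgraph $H$ is any map from the signs on $H$ to assignments of $\V$. An example is a minimiser of the subproblem on $H$ at $u=0$, with ties broken by looking only at that subproblem. We prove the lower bounds for arbitrary decoders.

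\begin{theorem}\label{T:grid}
There are absolute constants $c,C>0$ such that the following holds for the $N\times N$ grid with unit weights, where $n=N^2\ge4$ and $m\ge2$.

(i) For any decoders $x^1,\dots,x^m$ on any $m$ forests in the grid, there are signs for which
\[
\min_jE(x^j)\ge c\log(2+k)\cdot\max\{E^*,1\}.
\]

(ii) If $m\ge N+2$, then $\rho(G,1,m)\le C\log(2+k)$.

Hence $\rho(G,1,m)=\Theta(\log(2+n/\log m))$ for all $m\ge N+2$.
\end{theorem}

Because $m$ may be exponential, part (i) also limits adaptive search. Suppose that a deterministic procedure selects $R$ trees in turn and sees only the energies of the earlier tree assignments. Over all signs it can reach at most $(|\Ed|+1)^R$ trees. Its ratio is therefore $\Omega(\log n)$ whenever $R\le n^{0.99}$.

The grid is close to the worst case among all graphs.

\begin{theorem}\label{T:all}
For every connected graph on $n\ge2$ nodes, all positive weights and every $m\ge n^4$,
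\[
\rho(G,w,m)=O\big(\log(4+k)\,\log\log(4+k)\big).
\]
\end{theorem}

A large ratio might still correspond to a small absolute error, and one might hope to avoid it by using richer subproblems. The next theorem excludes both possibilities in general. Recall that a uniformly random assignment violates half of the edges on average.

\begin{theorem}\label{T:girth}
For every $\varepsilon>0$ there are a constant $C$ and infinitely many connected graphs of bounded degree, with unit weights, for which the following holds. Let $x^1,\dots,x^m$ be decoders on subgraphs $H_1,\dots,H_m$, where $m\ge2$. Suppose that one of these conditions holds:
\begin{itemize}
\item[(a)] all $H_j$ are forests, and $\Lambda:=\log k\ge C$;
\item[(b)] no $H_j$ has a $K_h$ minor, where $h\ge3$, and $\Lambda:=\min\{\log k,\sqrt{\log n/\log h}\,\}\ge C$.
\end{itemize}
Then there are signs for which
\[
E^*\le\frac{C}{\Lambda}\,|\Ed|\qquad\text{and}\qquad\min_jE(x^j)\ge\Big(\frac12-\varepsilon\Big)|\Ed|.
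\]
\end{theorem}

In particular, $E^*=o(|\Ed|)$ if $m=2^{o(n)}$ and the subgraphs are planar or have treewidth $n^{o(1)}$.

Both lower bounds use one mechanism. We plant an assignment and randomise a small fraction of the signs. This cuts each subproblem into mostly small pieces, whose relative orientations its decoder cannot know. The chance of guessing them well is exponentially small, which permits a union bound over exponentially many subproblems. For the upper bounds, we build forests with $O(\log m)$ components and use the $m$ trees to try ways of joining the components.

\section{Related Work}
The heuristic studied here is that of \cite{Bauer}. Partial optimality under weak tree agreement is due to Kolmogorov and Wainwright \cite{KW}. Sontag et al.\ \cite{SGJ} discuss how the ability to decode depends on the dual optimum, and Proposition \ref{P:irr} is an extreme case of this effect. In coding terms, computing $x^T$ for many trees is information set decoding \cite{Prange} of the cut space of $G$. Cesa-Bianchi et al.\ \cite{CGVZ} bound the expected error of a single tree under random sign flips by its average stretch.

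The closest lower bound is that of Alon, Karp, Peleg and West \cite{AKPW}: every spanning tree of the grid has average stretch $\Omega(\log n)$. Lemma \ref{L:stretch} is a truncated form of it. R\"acke \cite{Racke} and Andersen and Feige \cite{AF} related stretch to congestion and used congestion to analyse the best of several trees for cut problems. A recent preprint of Hajiaghayi \cite{Haj} gives spanning tree distributions with logarithmic stretch and congestion, together with matching lower bounds. Its upper bound, inserted in Lemma \ref{L:complete} with $r=1$, removes the doubly logarithmic factor from Theorem \ref{T:all} when $m\le\exp(n^{0.99})$. The lower bounds in these works concern averages. We know of no earlier lower bound for the best of many tree assignments, and no earlier determination of its dependence on $m$.

Comparing noise with erasures is standard in broadcasting and synchronisation problems \cite{EKPS,AB}. We need a form of this comparison with an exponential lower tail for every decoder. Long paths of degree-two nodes in minor-free graphs of large girth were used in \cite{GGH}. Our upper bounds draw on the recursive grid trees of \cite{AKPW}, on forests with a small core \cite{Madry}, on star decompositions \cite{EEST}, and on clustering by exponential shifts \cite{MPX,Filtser}.

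Our results measure one method and are not statements about the complexity of MAP inference. Planar models without unary terms are solvable in polynomial time \cite{Barahona}. For general graphs, ratio $O(r)$ is achievable in time $\exp(n/2^r)n^{O(1)}$ by linear programming \cite{CMM} and in time $\exp(n/2^{r^2})n^{O(1)}$ by semidefinite programming \cite{MT}. Theorem \ref{T:grid} shows that enumerating a fixed family of trees cannot match the second trade-off.

\section{Explicit Examples}\label{S:ex}
\begin{proof}[Proof of Proposition \ref{P:irr}]
Take a path $1,\dots,\ell$ with $\ell=n-3$, a triangle $abc$, and the edge $\ell a$. Put $\varphi(s,t)=2[s=-1,\,t=1]=[s\ne t]+(t-s)/2$. Let $E=f_1+f_2$, where
\begin{align*}
f_1&=[x_1=-1]+\varphi(x_1,x_2)+\sum_{i=2}^{\ell-1}[x_i\ne x_{i+1}]+\varphi(x_\ell,x_a)+[x_a=x_b]+[x_b=x_c],\\
f_2&=\sum_{i=1}^{\ell-1}[x_i\ne x_{i+1}]+\varphi(x_\ell,x_a)+[x_a=x_c]+[x_b=x_c].
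\end{align*}
Each $f_j$ is supported on a spanning tree, and shared edges have equal weights and signs. Up to constants, $f_1$ and $f_2$ are therefore the subproblems at some feasible $u$. Both have minimum $0$.

The point $y^*$ that equals $1$ on the path and $0$ on the triangle has LP cost $0$. Hence $u$ and $y^*$ are optimal. In any LP solution all the displayed terms must vanish. This forces $y_1=1$, $y_{i+1}=y_i$ and $y_a=-y_b=y_c=-y_a$, so $y^*$ is unique.

Now $f_1$ vanishes at $x_1=1$, $x_2=\dots=x_\ell=-1$, $(x_a,x_b,x_c)=(-1,1,-1)$. Likewise $f_2$ vanishes at $x_1=\dots=x_\ell=-1$, $(x_a,x_b,x_c)=(-1,-1,1)$. Finally, $f_1$ vanishes when the path is $+1$ and $(x_a,x_b,x_c)=(1,-1,1)$. Every node takes both values among these minimisers.
\end{proof}

The argument in \cite{Bauer} uses that a label occurring in a minimiser of one tree also occurs in a minimiser of every other tree containing that node. Here this fails for the label $x_1=-1$.

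\begin{proof}[Proof of Proposition \ref{P:unary}]
Take triangles $abc$ and $a'b'c'$ and the bridge $aa'$. Each of these seven edges costs $0$ if its ends differ and $M$ if they agree, except that $(+1,+1)$ costs $1$ on $ab$, $a'b'$ and $aa'$. In the form \eqref{eq:E} they all have sign $-1$. Attach each further node $v$ to $a$ with cost $[x_v=-1](1+[x_a=1])$.

The LP cost is zero exactly when $y=0$ on the triangles and $y_v=1$ elsewhere. Setting $x_c=x_{c'}=-1$ and all other nodes to $+1$ gives energy $3$.

Every spanning tree contains the bridge. By Lemma \ref{L:reg}(ii), each of its minimisers has $x_a\ne x_{a'}$, say $x_a=-1$. Some edge of $abc$ has equal ends. It cannot be $ab$ in the state $(+1,+1)$, so it costs $M$.
\end{proof}

\section{Conclusion}
We asked whether the partial optimality of DD extends to a guarantee on the complete tree assignments. At regular optima, with energy measured above the LP bound, we found:
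\begin{itemize}
\item with unary terms, no family of spanning trees has a bounded ratio;
\item without unary terms, and with trees chosen independently of the signs, the ratio on the unit-weight grid is $\Theta(\log(2+n/\log m))$ for $m\ge\sqrt n+2$, and no graph is much worse for $m\ge n^4$;
\item in the same setting, subexponentially many trees, planar subgraphs or bounded-treewidth subgraphs can be barely better than random guessing.
\end{itemize}

The lower bounds are asymptotic, and their constants are far from practical sizes. They do not cover the non-optimal iterates of a dual solver, which \cite{Bauer} also suggests evaluating. Nor do they cover a search through ties at irregular optima, multipliers on edges, or post-processing of the assignments. We leave open whether the doubly logarithmic factor in Theorem \ref{T:all} can be removed for all $m\ge n^4$, and whether the square root in Theorem \ref{T:girth}(b) is necessary.

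{\small
\begin{thebibliography}{99}
\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{AN} I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. \emph{SIAM J. Comput.}, 2019.
\bibitem{AKPW} N. Alon, R. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J. Comput.}, 1995.
\bibitem{AF} R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
\bibitem{Barahona} F. Barahona. On the computational complexity of Ising spin glass models. \emph{J. Phys. A}, 1982.
\bibitem{Bauer} A. Bauer, S. Nakajima, N. G\"ornitz and K.-R. M\"uller. Partial optimality of dual decomposition for MAP inference in pairwise MRFs. arXiv:1708.03314, version of August 2017.
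\bibitem{CGVZ} N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. A correlation clustering approach to link classification in signed networks. arXiv:1301.4769, 2013.
\bibitem{CMM} M. Charikar, K. Makarychev and Y. Makarychev. Local global tradeoffs in metric embeddings. \emph{SIAM J. Comput.}, 2010.
\bibitem{DR} R. Diestel and C. Rempel. Dense minors in graphs of large girth. \emph{Combinatorica}, 2005.
\bibitem{EEST} M. Elkin, Y. Emek, D. Spielman and S.-H. Teng. Lower-stretch spanning trees. \emph{SIAM J. Comput.}, 2008.
\bibitem{ES} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 1963.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{Filtser} A. Filtser. On strong diameter padded decompositions. \emph{APPROX}, 2019.
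\bibitem{GGH} A. Galluccio, L. Goddyn and P. Hell. High-girth graphs avoiding a minor are nearly bipartite. \emph{J. Combin. Theory B}, 2001.
\bibitem{GT} A. Goldman and A. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, 1956.
\bibitem{Haj} M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.
\bibitem{HHS} P. Hammer, P. Hansen and B. Simeone. Roof duality, complementation and persistency in quadratic 0--1 optimization. \emph{Math. Program.}, 1984.
\bibitem{KW} V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. \emph{UAI}, 2005.
\bibitem{KPT} N. Komodakis, N. Paragios and G. Tziritas. MRF energy minimization and beyond via dual decomposition. \emph{IEEE TPAMI}, 2011.
\bibitem{Madry} A. Madry. Fast approximation algorithms for cut-based problems in undirected graphs. \emph{FOCS}, 2010.
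\bibitem{MT} P. Manurangsi and L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898, 2018.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{MPX} G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem{Prange} E. Prange. The use of information sets in decoding cyclic codes. \emph{IRE Trans. Inf. Theory}, 1962.
\bibitem{Racke} H. R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.
\bibitem{SGJ} D. Sontag, A. Globerson and T. Jaakkola. Introduction to dual decomposition for inference. In \emph{Optimization for Machine Learning}, 2011.
\end{thebibliography}}

\newpage
\appendix
\section*{Supplementary Material}
We begin with three lemmas that are each used twice.

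For the lower bounds, $G$ has unit weights and we draw \emph{planted signs with erasure rate $p$} as follows. Choose $z\in\{\pm1\}^{\V}$ uniformly, and erase each edge independently with probability $p$. For $e=vv'$ set $\sigma_e=z_vz_{v'}\xi_e$, where $\xi_e$ is an independent uniform sign if $e$ is erased and $\xi_e=1$ otherwise. The mean of $E(z)$ is $p|\Ed|/2$, so Markov's inequality gives
\begin{equation}\label{eq:planted}
\Pr\big[E^*\le p|\Ed|\big]\ge1/2.
\end{equation}
We use McDiarmid's inequality \cite{McD}. If a function of at most $M$ independent variables changes by at most $a$ when one variable changes, then it lies $\lambda$ or more below its mean with probability at most $\exp(-2\lambda^2/(Ma^2))$.

\begin{lemma}\label{L:tail}
Let $G$ have maximum degree at most $d$, where $d\ge2$. Let $x$ be a decoder on $H$, and let $B\ge1$. Write $H_p$ for the graph on $\V$ formed by the unerased edges of $H$. Let $W$ count the edges of $\Ed\setminus H$ that join two different components of $H_p$, both with at most $B$ nodes. Then for every $\lambda>0$,
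\[
\Pr\big[E(x)\le\Ex W/2-\lambda\big]\le2\exp\Big(-\frac{\lambda^2}{nd^3B^2}\Big).
\]
\end{lemma}
\begin{proof}
The variable $W$ depends on at most $nd/2$ erasure decisions. Restoring one edge either leaves the components unchanged or merges two of them. An edge whose contribution to $W$ changes has an end in one of these two components, and that component has at most $B$ nodes. So $W$ changes by at most $2dB$, and
\[
\Pr[W\le\Ex W-\lambda]\le\exp\big(-\lambda^2/(nd^3B^2)\big).
\]

Now condition on the erasures in $H$, the signs on $H$, and all $\xi_e$ with $e\notin H$. This fixes $x$ and $W$. The vector $z$ is uniform among the assignments satisfying $H_p$. It is thus a fixed assignment multiplied by an independent uniform sign on each component of $H_p$.

Let $Y\le E(x)$ be the number of edges counted by $W$ that $x$ violates. An edge $e=vv'$ is violated exactly when $x_vx_{v'}z_vz_{v'}\xi_e=-1$. Hence $Y$ has conditional mean $W/2$, and one component sign changes $Y$ by at most $dB$. Therefore
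\[
\Pr[Y\le W/2-\lambda/2]\le\exp\big(-\lambda^2/(2nd^2B^2)\big).
\]
Outside these two events, $E(x)>\Ex W/2-\lambda$.
\end{proof}

A \emph{rooted forest} is a forest in $G$ on all of $\V$ with one root in each component.

\begin{lemma}\label{L:light}
Suppose that every ball of radius $L\in\mathbb N$ in $G$ has at most $b$ nodes. Delete each edge of a rooted forest independently with probability $q$. The \emph{top} of a remaining component is its node closest to the original root. Call a node \emph{light} if its component has at most $B$ nodes and its path to the top has at most $L$ edges. The expected number of nodes that are not light is at most $n(e^{-qL}+b/B)$.
\end{lemma}
\begin{proof}
A node is more than $L$ edges from its top only if the first $L$ edges towards its root survive. Moreover, at most $n/B$ components have more than $B$ nodes, and each has at most $b$ nodes within distance $L$ of its top.
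\end{proof}

For the upper bounds, the weights are arbitrary. For an edge $f$ of a rooted forest $\Phi$, let $S_f$ be the set of nodes whose path to the root uses $f$. Let $\load(f)$ be the weight of the edges of $G$ with exactly one end in $S_f$, and put $\load(f)=0$ for $f\notin\Phi$. A random rooted forest has \emph{congestion} at most $\kappa$ if $\Ex\load(f)\le\kappa w_f$ for all $f\in\Ed$.

\begin{lemma}\label{L:complete}
Let $\Phi$ be a random rooted forest with at most $r\in\mathbb N$ roots and congestion at most $\kappa$. Then $\rho(G,w,m)\le1+2\kappa$ for $m\ge(2^r+1)|\Ed|$. If $r=1$, then also $\Ex\,E(x^\Phi)\le(1+\kappa)E^*$ for all signs.
\end{lemma}
\begin{proof}
Fix the signs and a MAP assignment. For every edge $f\in\Phi$ that it violates, flip the nodes of $S_f$. Among the edges of $\Phi$, this flip affects only $f$. The result satisfies $\Phi$, and its energy exceeds $E^*$ by at most the total load of the originally violated edges. This total has mean at most $\kappa E^*$, which proves the last claim.

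Let $z$ have least energy among the assignments satisfying $\Phi$. By Markov's inequality, $E(z)\le(1+2\kappa)E^*$ with probability at least $1/2$. If $U$ is a union of components of $\Phi$, then flipping $U$ cannot improve $z$. So $z$ satisfies at least half of the weight leaving $U$.

Extend $\Phi$ to a spanning tree $T$ as follows. Start with $U$ equal to one component. Draw an edge leaving $U$ with probability proportional to its weight, add the component it reaches, and repeat. This procedure does not use the signs. Given the past, each added edge is satisfied by $z$ with probability at least $1/2$. If all of them are, then $x^T=\pm z$. Hence
\[
\Pr\big[E(x^T)\le(1+2\kappa)E^*\big]\ge2^{-r}.
\]
With $2^r|\Ed|$ independent samples of $T$, a fixed sign vector is missed with probability at most $e^{-|\Ed|}$. There are $2^{|\Ed|}$ sign vectors, so some family of this size serves them all. At most $|\Ed|$ further trees cover the edges.
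\end{proof}

\section{Proof of Lemma \ref{L:reg}}
(i) Choose minimisers $x^1,\dots,x^m$ at a regular optimum. On the set of dual optima, the affine function $u\mapsto\sum_jE^j_u(x^j)$ is at least $\max g$. Equality holds at a relative interior point, and hence on the whole set. Thus each $x^j$ remains a minimiser.

(ii) Let $X_j$ be the set described in the statement. Consider the LP that minimises $\sum_j\sum_x\mu^j(x)E^j_0(x)$ over probability distributions $\mu^1,\dots,\mu^m$ with a common mean $y$. Its dual is the maximisation of $g$. Consistent edge marginals on a tree extend to a distribution, so the minimum for fixed $y$ is the objective of \eqref{eq:LP}.

A solution is therefore optimal exactly when $y=y^*$ and each $\mu^j$ violates each edge $e=vv'$ of $H_j$ with probability $|y^*_v-\sigma_ey^*_{v'}|/2$. For an edge with an end in $\I$ this is automatic. For an edge inside $\F$ the probability must be zero. So the optimal solutions are those in which each $\mu^j$ has mean $y^*$ and support in $X_j$. Every $x\in X_j$ occurs in such a support, since we can average it with its flip on $\F$.

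By complementary slackness, all of $X_j$ is optimal for subproblem $j$ at every dual optimum. By strict complementarity \cite{GT}, some dual optimum has no other minimisers. Part (i) then shows that a regular optimum has no others. \qed

\section{Proof of Theorem \ref{T:grid}}
For an edge $e$ outside a spanning tree $T$, let $\ell_e$ be the length of the cycle that $e$ closes with $T$.

\begin{lemma}\label{L:stretch}
For every spanning tree $T$ of the grid and every power of two $s$ with $4\le s\le N$,
\[
\sum_{e\notin T}\min\{\ell_e,s\}\ge\frac{n\log s}{16}.
\]
\end{lemma}
\begin{proof}
Let $t\le s/4$ be a power of two, and let $Q$ be the boundary of a square of $t\times t$ cells. Modulo $2$, the cycle $Q$ is the sum of the cycles closed by its edges outside $T$. Each cell inside $Q$ is therefore enclosed by one of these cycles. A grid cycle of length $\ell$ encloses at most $\ell^2/16$ cells, as its bounding box shows. So $\sum_{e\in Q\setminus T}\ell_e^2\ge16t^2$. This remains true when each $\ell_e$ is replaced by $\min\{\ell_e,4t\}$.

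There are $(N-t)^2\ge n/4$ such squares, and an edge lies on the boundary of at most $2t$ of them. With $\tau=4t$ we get
\[
\sum_{e\notin T}\frac{\min\{\ell_e,\tau\}^2}{\tau}\ge\frac n2.
\]
Sum over the $\log s-1\ge\frac12\log s$ values $\tau=4,8,\dots,s$. An edge with $\min\{\ell_e,s\}=\ell$ contributes at most $\sum_{\tau\le\ell}\tau+\sum_{\tau>\ell}\ell^2/\tau\le4\ell$.
\end{proof}

\paragraph{Lower bound.}
If $k$ is below an absolute constant, any signs with $E^*\ge1$ suffice once $c$ is small. Otherwise let $s$ be the largest power of two with $4800s^{12}\le k$. Then $4\le s\le N$ and $\log s=\Omega(\log(2+k))$. A decoder on a forest is also a decoder on any spanning tree containing it, so we may assume that the forests are spanning trees.

Draw planted signs with $p=1/s$, and fix one tree $T$ with its decoder $x$. Apply Lemma \ref{L:light} with $q=p$, $L=s^2$, $b=5s^4\ge(2L+1)^2$ and $B=5s^5$. On average at most $2n/s$ nodes are not light, and they meet at most $8n/s$ edges.

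Since $\ell_e\ge4$, the ends of an edge $e\notin T$ are separated in $T_p$ with probability
\[
1-(1-1/s)^{\ell_e-1}\ge(1-\exp(-1))\min\Big\{\frac{\ell_e-1}{s},1\Big\}\ge\frac{0.4\min\{\ell_e,s\}}{s}.
\]
Such an edge is counted by $W$ if both ends are light. Lemma \ref{L:stretch} gives $\Ex W\ge\frac ns\big(\frac{\log s}{40}-8\big)$. By Lemma \ref{L:tail} with $d=4$ and $\lambda=n/s$,
\begin{equation}\label{eq:grid}
E(x)>\frac ns\Big(\frac{\log s}{80}-5\Big)
\end{equation}
except with probability
\[
2\exp\big(-n/(1600s^{12})\big)\le2\exp(-3\log m)\le1/(4m).
\]
By \eqref{eq:planted} and a union bound, there are signs for which \eqref{eq:grid} holds for all $m$ decoders and $\max\{E^*,1\}\le2n/s$. This proves (i).

\paragraph{Upper bound.}
Let $s<2N$ be a power of two. Choose one of the $N$ diagonal nodes uniformly as the origin, and use coordinates $(a,b)$ relative to it. Let $\nu(a)$ be the exponent of $2$ in $a$, with $\nu(0)=\infty$. The roots are the nodes with both coordinates divisible by $s$. For any other node, obtain its parent by moving $a$ one step towards $0$ if $\nu(a)<\nu(b)$, and moving $b$ one step towards $0$ otherwise. Parents stay inside the grid. This defines a rooted forest with at most $\lceil N/s\rceil^2\le4n/s^2$ roots.

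To bound the loads we work in $\mathbb Z^2$, which can only increase them. Consider the quadrant $a,b\ge0$. For a power of two $t\le s$, a \emph{$t$-block} is a square of $t\times t$ nodes whose lower left corner has both coordinates divisible by $t$. The parent rule has three consequences.
\begin{itemize}
\item Every node of a block reaches the lower left corner without leaving the block.
\item Nodes in the bottom row or left column reach that corner along this row or column.
\item In a $2t$-block, the corners at relative positions $(t,0)$, $(0,t)$ and $(t,t)$ have parents $(t-1,0)$, $(0,t-1)$ and $(t,t-1)$. Each of these lies in the bottom row or left column of its $t$-block.
\end{itemize}
Let $f$ be the parent edge of $v$, and let $t<s$. Each of the three other $t$-blocks in the $2t$-block of $v$ is contained in $S_f$ or disjoint from it. It can be contained in $S_f$ only if $v$ lies in the bottom row or left column of its $t$-block, that is, only if $t$ divides a coordinate of $v$. Within the quadrant, $S_f$ consists of $v$ and such blocks.

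The other quadrants are mirror images. The node $v$ lies in at most two closed quadrants, and these contain $S_f$. As $4t$ edges leave a $t$-block,
\[
\load(f)\le4+24\sum_{t=1,2,4,\dots,s/2}t\,[\,t\text{ divides a coordinate of an end of }f\,].
\]
The two ends of $f$ share one coordinate, so there are three to consider. Each is divisible by $t<N$ with probability at most $2/t$. The congestion is therefore at most $4+144\log s$.

If $\log m\le8N$, choose $N\le s<2N$. The construction gives $N$ spanning trees, and by Lemma \ref{L:complete} the best of them has ratio $O(\log N)$. Two further trees, one containing all rows and one all columns, cover the edges. Since $k\ge N/8$, the ratio is $O(\log(2+k))$.

If $\log m>8N$, let $s\ge1$ be the least power of two with $s^2\ge8k$. Then $s<2N$, and there are at most $\frac12\log m$ roots. Since $(\sqrt m+1)|\Ed|\le4n\sqrt m\le m$, Lemma \ref{L:complete} gives ratio $O(1+\log s)=O(\log(2+k))$. \qed

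\section{Proof of Theorem \ref{T:all}}
Put $B=\lceil16(k+1)^2\rceil$ and $\alpha=\log B\log\log B$. We construct a random rooted forest with at most $\frac12\log m$ roots and congestion $O(\alpha)$. Lemma \ref{L:complete} then applies, because $(\sqrt m+1)|\Ed|\le n^2\sqrt m\le m$.

As in \cite{Racke,AF}, the minimax theorem reduces this to the following task. Given positive edge lengths $\ell_e$, find one rooted forest with at most $\frac12\log m$ roots and
\begin{equation}\label{eq:minimax}
\sum_f\ell_f\load(f)=\sum_{e=vv'}w_e\dist_\Phi(v,v')\le O(\alpha)\sum_ew_e\ell_e.
\end{equation}
Here $\dist_\Phi$ is the distance in the tree obtained by identifying all roots. Nonnegative lengths follow by continuity, since there are finitely many forests.

\paragraph{Trees for small clusters.}
Abraham and Neiman \cite{AN} proved the following. A connected graph with $n'\ge4$ nodes and positive edge lengths has a spanning tree $T$ in which the average of $\dist_T(v,v')/\ell_e$ over the edges $e=vv'$ is $O(\log n'\log\log n')$, and whose diameter is at most a constant times that of the graph.

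We need the following weighted form. A connected graph with at most $B$ nodes and diameter $\Delta$ has a spanning tree $T$ of diameter $O(\Delta)$ with
\begin{equation}\label{eq:AN}
\sum_{e=vv'}w_e\dist_T(v,v')\le O(\alpha)\sum_ew_e\ell_e.
\end{equation}
To derive it, let $M$ be the number of edges. For each $e$ with $\ell_e\le\Delta$, add $\lceil Mw_e\ell_e/\sum_fw_f\ell_f\rceil$ new nodes, each joined to both ends of $e$ by edges of length $\ell_e/2$. The new graph has $O(B^2)$ nodes, at most $5M$ edges and diameter at most $2\Delta$. In its Abraham--Neiman tree, delete the new nodes that are leaves and replace each remaining new node by its edge $e$. This preserves distances between old nodes. The triangle inequality at the new nodes bounds the contribution to \eqref{eq:AN} of the edges with $\ell_e\le\Delta$. The diameter bound handles the other edges.

\paragraph{Roots.}
If $B\ge n$, let $R$ consist of any one node. Otherwise sample each node with probability $(\ln B)/B$, and add every node none of whose $B$ nearest nodes was sampled. Some outcome $R$ satisfies
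\[
|R|\le n(1+\ln B)/B\le2n/\sqrt B\le\tfrac12\log m.
\]
Write $D(v)=\dist(v,R)$. In both cases,
\begin{equation}\label{eq:ball}
\text{at most $B$ nodes are at distance less than $D(v)$ from $v$.}
\end{equation}
For each $v\notin R$ fix a successor on a shortest path to $R$.

\paragraph{Layers and clusters.}
Draw $\zeta$ uniformly from $[0,1)$ and put $\Delta_i=(9/8)^{i+\zeta}$ for $i\in\mathbb Z$. Layer $i$ is the subgraph induced by the nodes with $\Delta_i\le D(v)<\Delta_{i+1}$. Let $\dist_i$ be its metric and put $\delta=\Delta_i/8$. An \emph{anchor} is a node of the layer whose successor lies outside it. By following successors, every node of the layer reaches an anchor within $\dist_i$-distance less than $\delta$.

Each anchor $a$ independently draws $\eta_a\in[0,\delta]$ with density proportional to $\exp(-\beta\eta)$, where $\beta=\ln(B+1)/\delta$. A node $v$ joins the anchor with the largest score $\eta_a-\dist_i(a,v)$. Ties have probability zero. The winner is at distance less than $2\delta$ from $v$, and it also wins at every node of a shortest path to $v$. So each nonempty cluster is connected, contains its anchor, and has radius less than $2\delta$ around it. By \eqref{eq:ball}, each cluster has at most $B$ nodes, and at most $B$ anchors can win at a given node.

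Suppose that an edge $e=vv'$ of the layer joins different clusters. Then the winner at $v$ leads by at most $2\ell_e$. Given the other shifts, an anchor $a$ wins at $v$ exactly when $\eta_a$ exceeds some threshold $t$. The density of $\eta_a$ at $\eta\in[0,\delta]$ equals $\beta(\Pr[\eta_a>\eta]+1/B)$, so
\[
\Pr[t<\eta_a\le t+2\ell_e]\le2\ell_e\beta\big(\Pr[\eta_a>t]+1/B\big).
\]
Take expectations and sum over the possible winners. The edge joins different clusters with probability at most
\begin{equation}\label{eq:cut}
4\ell_e\beta=O\big(\ell_e\log B/D(v)\big).
\end{equation}

\paragraph{The forest.}
In each cluster take a tree as in \eqref{eq:AN}, and join the anchor of the cluster to its successor. The successor lies in a lower layer or in $R$, so this gives a forest rooted at $R$. A path to a root visits each layer at most once and spends length $O(\Delta_i)$ in layer $i$, including the edge by which it leaves. Hence every node $v$ has depth $O(D(v))$.

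By \eqref{eq:AN}, the edges inside clusters contribute $O(\alpha)\sum_ew_e\ell_e$ to \eqref{eq:minimax}. For any other edge $e=vv'$, named so that $D(v)\ge D(v')$, we use $\dist_\Phi(v,v')=O(D(v))$. If $D(v)\le2\ell_e$, this is $O(\ell_e)$. If $D(v)>2\ell_e$, the ends lie in different layers with probability at most
\[
\log_{9/8}\frac{D(v)}{D(v)-\ell_e}=O\big(\ell_e/D(v)\big).
\]
Together with \eqref{eq:cut}, this shows that the expected contribution of $e$ as an edge outside the clusters is $O(w_e\ell_e\log B)$. So \eqref{eq:minimax} holds in expectation, and therefore for some outcome. \qed

\section{Proof of Theorem \ref{T:girth}}
We use two known results. For each $d\ge3$ there are infinitely many connected $d$-regular graphs whose girth is at least $\log_dn$ \cite{ES}. There is also an absolute constant $c_0\ge3$ such that, for $h\ge3$, every graph with minimum degree at least $3$ and girth at least $c_0\log h$ has a $K_h$ minor \cite{DR}.

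The \emph{cycle rank} of a graph is the least number of edges whose removal leaves a forest.

\begin{lemma}\label{L:rank}
Let $H$ have $n$ nodes, no $K_h$ minor, and girth at least $c_0t\log h$, where $t\ge2$ is an integer. Delete each edge independently with probability $q$. The remaining graph has expected cycle rank at most $n\exp(-qt)$. In particular, $H$ has at most $2n$ edges.
\end{lemma}
\begin{proof}
Every nonempty subgraph of $H$ with minimum degree at least $2$ contains a path of $t$ edges whose inner nodes have degree $2$ in that subgraph. Otherwise none of its components is a cycle, and suppressing its nodes of degree $2$ gives a graph of minimum degree at least $3$ and girth at least $c_0\log h$. That graph would have a $K_h$ minor.

We can thus dismantle $H$ by repeatedly removing either a node of degree at most $1$ or the inner nodes of such a path. Fix this sequence before the random deletions, and apply it to the remaining graph. A step of the first kind does not change the cycle rank. A step of the second kind lowers it by at most one, and only if all $t$ edges of the path survived. There are at most $n$ steps, which proves the bound. The last claim is the case $q=0$.
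\end{proof}

We may assume $\varepsilon<1/2$, and it suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$. All constants below depend only on $\varepsilon$. Let $d=\lceil4/\varepsilon\rceil$, and let $G$ be connected and $d$-regular with girth $\Gamma\ge\log_dn$. We first choose a small constant $\gamma\le1/(4\log d)$ and then a large constant $C$. Put
\[
L=\lfloor\gamma\Lambda\rfloor,\qquad q=\frac{\ln(1/\varepsilon)}{L},\qquad p=1-(1-q)^2,\qquad B=\frac{d^{L+1}}{\varepsilon}.
\]
For large $C$ we have $L\ge1$, $q<1$ and $p\le2q\le C/\Lambda$. Since $\Lambda\le\log k\le\log n$, we also have $2L+1<\Gamma$ and $B=O(k^{1/4})$.

Draw planted signs with erasure rate $p$, and view the erasures as two independent rounds of rate $q$. Fix one subgraph $H$ with its decoder $x$.

\paragraph{First round.}
Write the surviving part of $H$ as a rooted forest $\Phi$ together with a smallest possible set $X$ of further edges. We claim that
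\begin{equation}\label{eq:X}
2B\,\Ex|X|\le\varepsilon n\qquad\text{and}\qquad|H|\le2n\le\varepsilon|\Ed|.
\end{equation}
In case (a), $X$ is empty and both claims are clear. In case (b), put $t=\lfloor\Gamma/(c_0\log h)\rfloor$. For large $C$ we have $t\ge\Lambda^2/(2c_0\log d)\ge2$, and hence
\[
qt\ge\frac{\ln(1/\varepsilon)}{2c_0\gamma^2\log d}\,L.
\]
On the other hand, $\ln(2B/\varepsilon)\le L\ln(2d^2/\varepsilon^2)$. For small $\gamma$ we therefore have $2B\exp(-qt)\le\varepsilon$, and Lemma \ref{L:rank} gives \eqref{eq:X}.

\paragraph{Second round.}
Apply Lemma \ref{L:light} to $\Phi$ with $b=d^{L+1}$. On average at most $2\varepsilon n$ nodes are not light. Call a node \emph{good} if it is light and its component in the remaining forest contains no end of an edge of $X$. At most $2B|X|$ light nodes are not good. By \eqref{eq:X}, the expected number of nodes that are not good is at most $3\varepsilon n$.

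The forest component of a good node is a whole component of $H_p$, and it has at most $B$ nodes. An edge outside $H$ cannot join two good nodes of the same component, since it would close a cycle of length at most $2L+1<\Gamma$. So every edge outside $H$ with two good ends is counted by $W$. Thus
\[
\Ex W\ge|\Ed|-\varepsilon|\Ed|-3\varepsilon nd=(1-7\varepsilon)|\Ed|.
\]

Lemma \ref{L:tail} with $\lambda=\varepsilon|\Ed|/2$ gives $E(x)>(\frac12-4\varepsilon)|\Ed|$, except with probability
\[
2\exp\big(-\Omega(n/B^2)\big)\le2\exp\big(-\Omega(\sqrt k\,\log m)\big)\le\frac1{4m}.
\]
The last step holds for large $C$, because $k\ge2^C$. By \eqref{eq:planted} and a union bound, there are signs for which this bound holds for all $m$ decoders and $E^*\le p|\Ed|\le C|\Ed|/\Lambda$. \qed

\end{document}
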